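\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{remark}{Remark}
\newtheorem{bound}{Bound}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sO}{\mathsf{O}}
\newcommand{\sK}{\mathsf{K}}

\begin{document}

\title{A note on superadditivity of broadcast channel capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove two results on parallel two-receiver discrete memoryless broadcast channels with private messages. The first is that the sum capacity itself, and not only Marton's single-letter formula, fails to be additive on channels that are symmetric in the two receivers. We give two such channels, determine the sum capacity of each up to lower order terms, and show that coding across them gains a constant fraction. The second is that tightness of the UVW outer bound can be {\em superactivated}. For every $\lambda>1$ there are two channels on each of which the bound on $\lambda R_1+R_2$ is strictly loose, whereas on their product the sum of the two bounds is achievable.
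\end{abstract}

\section{Introduction}

The standard converse for the broadcast channel splits a code into single letters, and in doing so makes no use of the fact that all letters pass through the same channel. Whether an argument of this kind can reach capacity is therefore tied to the behaviour of capacity on a product $T_1\times T_2$ of different channels. We show that two channels can help each other in a way that no number of copies of either one can help itself.

Throughout, receivers $Y$ and $Z$ want private messages $M_1$ and $M_2$. Nair \cite{nair} reduced the New-Jersey outer bound to the computable UVW bound, and showed that for $R_0=0$ it takes the following form, due to Nair and El Gamal \cite{ne}.

\begin{bound}\label{bd:uv}
[UVW outer bound at $R_0=0$] Every achievable pair satisfies
\begin{align*}
R_1&\le I(U;Y), & R_1+R_2&\le I(U;Y)+I(X;Z|U),\\
R_2&\le I(V;Z), & R_1+R_2&\le I(V;Z)+I(X;Y|V)
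\end{align*}
for some $(U,V)\to X\to(Y,Z)$.
\end{bound}

\begin{bound}\label{bd:marton}
[Marton's inner bound \cite{marton}] For any $(U,V,W)\to X\to(Y,Z)$ the following sum rate is achievable:
\[
\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).
\]
\end{bound}

For $\lambda\ge1$ let $\sC_\lambda(T)$ and $\sO_\lambda(T)$ be the maxima of $\lambda R_1+R_2$ over the capacity region of $T$ and over Bound \ref{bd:uv}. The sum capacity is $\sC=\sC_1$.

The capacity of a product is known for reversely degraded components \cite{elgamal}, and for reversely more capable or semi-deterministic ones \cite{ggny}; see \cite{gln} for sums of channels. In these products the optimal auxiliaries are independent across the components, which interact only by pooling the two terms under the minimum in Bound \ref{bd:marton}. Pooling can increase the sum rate when the components favour opposite receivers \cite{ggny}.

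Call a channel {\em symmetric} if some involution of its input alphabet exchanges the laws of $Y$ and $Z$. For symmetric components pooling gains nothing, at any blocklength. Indeed, the minimum is at most the average of its two terms, and the resulting expression splits over the components. Each part is achievable on its own component, by mixing the auxiliaries with their mirror image. Nevertheless we have the following.

\begin{theorem}\label{th:sum}
For every perfect square $m$ there are symmetric broadcast channels $T_1,T_2$, each with $2^{44m}$ inputs, such that, in bits,
\[
\sC(T_1)=\tfrac{243}{6}m+O(\sqrt m),\qquad
\sC(T_2)=\tfrac{232}{6}m+O(\sqrt m),\qquad
\sC(T_1\times T_2)\ge\tfrac{476}{6}m .
\]
In particular $\sC(T_1\times T_2)>\sC(T_1)+\sC(T_2)$ for large $m$.
\end{theorem}

\begin{remark}
Two comments place this result.
\begin{itemize}
\item Huang, Liu and Liu \cite{hll} found, with computer assistance, that Marton's {\em single-letter} expression is not additive, and hence is not the capacity. This leaves the additivity of capacity open, since $\sC(T\times T)=2\sC(T)$ for every $T$. Theorem \ref{th:sum} needs converses for $T_1$ and $T_2$ that hold at every blocklength, yet fail once the two channels are mixed.
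\item No upper bound on the sum capacity that is subadditive over products of symmetric channels can be tight, whatever auxiliary variables it uses and whether or not it is computable. On $T_1$ or on $T_2$ it must be loose by at least $m/12-O(\sqrt m)$. Likewise, exact descriptions of capacity such as that of Salek and Smith \cite{ss} cannot be additive on symmetric channels.
\end{itemize}
\end{remark}

The second result concerns Bound \ref{bd:uv} itself. Put
\[
\sK_\lambda(T)=\max_{p(u,x)}\ \lambda I(U;Y)+I(X;Z|U),
\]
so that $\sC_\lambda\le \sO_\lambda\le \sK_\lambda$. This is the weighted sum capacity when $Z$ is told $M_1$ for free \cite{ks}.

\begin{theorem}\label{th:uv}
For every $\lambda>1$ there are broadcast channels $T_3,T_4$ such that
\[
\sC_\lambda(T_k)<\sO_\lambda(T_k)=\sK_\lambda(T_k),\qquad k=3,4,
\]
and
\[
\sC_\lambda(T_3\times T_4)=\sO_\lambda(T_3\times T_4)=\sK_\lambda(T_3\times T_4)=\sO_\lambda(T_3)+\sO_\lambda(T_4).
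\]
\end{theorem}

\begin{remark}
On each of $T_3,T_4$, not knowing $M_1$ at $Z$ has a positive cost. On the product it has none. The example of \cite{ggny} goes the other way: there the outer bound is tight on each component and loose on the product. Further cases of looseness were found with auxiliary receivers \cite{gn,gln}.
\end{remark}

Section \ref{se:model} reduces the sum capacity of certain channels to a combination of three entropies. Theorem \ref{th:sum} is proved in Section \ref{se:sum}, and Theorem \ref{th:uv} in Section \ref{se:uv}.

\section{Broadcast channels built from interference models}
\label{se:model}

All alphabets are finite, logarithms are to base two, and the constants in $O(\cdot)$ are absolute. A {\em seed} is a random variable drawn independently of the messages and inputs. Our channels draw fresh seeds at each use, are deterministic given the seeds, and append to each output the seeds on which it depends. {\em All entropies and mutual informations are conditioned on all seeds.} This does not change the terms in Bounds \ref{bd:uv} and \ref{bd:marton} or in Fano's inequality.

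We write $P_{\cD}=(P_i)_{i\in\cD}$. A {\em set of density $t$} is a seed subset of $\{1,\dots,n\}$ that contains each index independently with probability $t$.

A {\em model} consists of a binary vector space $\cA$ and three linear functions $G,J,F$ of $A\in\cA$, selected by seeds. The function $F$ takes values in $\cA$, after padding with zeros if needed. Fix a field $\mathbb L$ of size $2^N>|\cA|^2$, identify $\cA$ with a subset of it, and put $\eta=|\cA|^22^{-N}$. The {\em channel of the model} has input $X=(A,B,B')\in\cA\times\mathbb L^2$ and outputs
\begin{equation}\label{eq:channel}
Y=(G,\ B+\Gamma A),\qquad Z=(J,\ B'+\Gamma'F),
\end{equation}
where $\Gamma,\Gamma'$ are uniform seeds in $\mathbb L$. Thus $Z$ has a private link that suffers the interference $F$, and it overhears $J$.

The random gains prevent the sender from cancelling interference. The next claim is a simple finite-field analogue of the aligned image sets bound \cite{dj}.

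\begin{claim}\label{cl:jam}
Let $B_i\in\mathbb L$, $F_i\in\cA$ and $\Omega$ have any joint law, and let $\Gamma_1,\dots,\Gamma_n$ be uniform seeds, independent of these and of each other. Then
\[
H\big((B_i+\Gamma_iF_i)_{i\le n}\,\big|\,\Omega\big)\ge(1-\eta)H(F^n|\Omega).
\]
\end{claim}
\begin{IEEEproof}
Let $n=1$ and fix the value of $\Omega$. Write $B=b(F)$ for a random function $b$ independent of $(F,\Gamma)$. Given $b$, the map $f\mapsto b(f)+\Gamma f$ is injective on $\cA$ for all but at most $|\cA|^2$ values of $\Gamma$. So the entropy is at least $(1-\eta)H(F)$, which is the entropy of $F$ erased with probability $\eta$.

For general $n$, replace the coordinates by their erased versions one at a time, conditioning on the others. This gives the lower bound $H(F_{\cT}|\Omega)$ with $\cT$ of density $1-\eta$. By the chain rule it is at least $(1-\eta)\sum_iH(F_i|F^{i-1},\Omega)$.
\end{IEEEproof}

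The {\em symmetric channel of the model} is the product of \eqref{eq:channel} and a copy in which the receivers are exchanged. Variables of the copy carry a bar. Let $g$ and $j$ be the values of $H(G)$ and $H(J)$ for uniform $A$; by linearity these are their maxima. Define
\begin{align*}
\Psi(A^n)&=H(G^n)+H(J^n)-2H(J^n,F^n)\\
&=H(G^n)-H(J^n,F^n)-H(F^n|J^n),
\end{align*}
and let $\psi$ be the supremum of $\Psi(A^n)/n$ over all $n$ and all laws of $A^n$. Non-additivity of a related three-output expression underlies the three-receiver example of \cite{ny}.

\begin{claim}\label{cl:reduce}
(a) The symmetric channel of a model has sum capacity at most $4N+g+j+\psi+4\eta\log|\cA|$.

(b) Consider a product of symmetric channels of one or more models, and let $A,G,J,F$ collect the variables of all the models. If $A$ is uniform on a subspace $L$, then the sum rate $\sum(4N+g+j)+\Psi(A)$ is achievable, the sum being over the models.
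\end{claim}
\begin{IEEEproof}
(a) Take a code of length $n$, omit the superscripts $n$, and write $S=(J,F)$. By Fano's inequality,
\[
n(R_1+R_2)\le H(G,\bar J)+H(J,\bar G)+4nN-H(Y|M_1)-H(Z|M_2)+o(n).
\]
By Claim \ref{cl:jam},
\[
H(Y|M_1)\ge H(\bar J|M_1)+(1-\eta)H(A,\bar F|\bar J,M_1)\ge H(A,\bar S|M_1)-2n\eta\log|\cA|,
\]
and similarly for $Z$. Since the messages are independent,
\begin{equation}\label{eq:indep}
H(A,\bar S|M_1)+H(\bar A,S|M_2)\ge I(A,\bar S;\bar A,S)=H(S|\bar A)+H(\bar S|A)+I(A;\bar A).
\end{equation}
Next, $I(A;\bar A)\ge I(G;\bar A)+I(A;\bar J|G)$, which rearranges to
\[
H(G,\bar J)\le H(G|\bar A)+H(\bar J|A)+I(A;\bar A).
\]
Average this with $H(G,\bar J)\le n(g+j)$, do the same for $H(J,\bar G)$, and use \eqref{eq:indep}. The terms $I(A;\bar A)$ cancel, leaving
\begin{align*}
n(R_1+R_2)\le{}& n(4N+g+j+4\eta\log|\cA|)+o(n)\\
&+\tfrac12\big[H(G|\bar A)+H(J|\bar A)-2H(S|\bar A)\big]\\
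&+\tfrac12\big[H(\bar G|A)+H(\bar J|A)-2H(\bar S|A)\big].
\end{align*}
Each bracket is an average of values of $\Psi$, so is at most $n\psi$.

(b) Use Bound \ref{bd:marton} with a uniform input. Let $W$ be the pair of cosets of $A$ and $\bar A$ modulo $L$. Let $U$ consist of $A$ and the link inputs that reach $Y$, and let $V$ consist of $\bar A$ and those that reach $Z$. Then $I(U;V|W)=0$. Writing $H_L$ for entropy under the uniform law on $L$, we have
\[
H(Y)=\sum(2N+g+j),\quad H(Y|W)=\sum 2N+H_L(G)+H_L(J),\quad H(Y|U,W)\le H_L(J,F).
\]
By symmetry the sum rate is $H(Y)+H(Y|W)-2H(Y|U,W)$, and the claim follows.
\end{IEEEproof}

\section{Superadditivity of the sum capacity}
\label{se:sum}

Let $m$ be a perfect square and $\F$ the field of size $2^m$. For $P=(P',P'')$ and $Q=(Q',Q'')$ in $\F^2$ define the hashes
\[
h(P)=P''+\sigma P',\qquad h(Q)=Q''+\sigma Q'.
\]
Each hash has its own seed $\sigma$, uniform on $\F$ for $h(P)$ and on $\F\setminus\{0\}$ for $h(Q)$. Two distinct points have the same hash with probability at most $2^{1-m}$.

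Both models below have $A=(P,Q)$. At each use a seed decides whether that use is a {\em test}.

\medskip
\noindent{\em Model 1.} $G$ is $P+Q$ or $(P,h(Q))$, each with probability $1/2$. A test has probability $1/2$, and in it $J=(h(Q),P')$ and $F=P$. Otherwise $J=h(Q)$ and $F=0$.

\medskip
\noindent{\em Model 2.} $G$ is $Q$ with probability $2/3$ and $P$ with probability $1/3$. A test has probability $1/3$, and in it $J=0$ and $F=Q$. Otherwise $J=h(P)$ and $F=0$.

\medskip
Feed the same uniform $(P,Q)$ to both models. The hash overheard in each then helps to remove the interference in the other, while the two observations $G$ overlap little. Specifically, $(G_1,G_2)$ determines $(P,Q)$, except with probability $1/6$, when it has entropy $3m$. The variables $h(Q),P',h(P)$ are independent. The tuple $(J_1,J_2,F_1,F_2)$ reveals on average $4m/3$ bits of each of $P$ and $Q$. Hence
\begin{equation}\label{eq:joint}
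\Psi=\tfrac{23}{6}m+\big(1+\tfrac12+\tfrac23\big)m-2\cdot\tfrac83m=\tfrac23m .
\end{equation}
We will show that, used separately, the models give only $m/2$ and $0$, up to $O(\sqrt m)$.

\subsection{A dichotomy for independent hashes}

Informally, the next claim says that each coordinate can either be decoded from the hashes or contributes a fully random hash. Its proof is the collision count behind leftover hashing and distributed random binning \cite{ill,yag}, applied pointwise.

\begin{claim}\label{cl:hash}
Let $\xi_1,\dots,\xi_n\in\F^2$ and $\Omega$ have any joint law. Let $E_i=h(\xi_i)$, with hash seeds independent of each other and of $(\xi^n,\Omega)$. There is a random set $\cC$, determined by $(\xi^n,\Omega)$ and the remaining seeds, such that
\[
H(\cC,\xi_{\cC}|\Omega)+m\,\E|\cC^c|\le H(E^n|\Omega)+3n .
\]
The inequality persists if $\cC$ is enlarged by a set $\cC_0$ for which $(\cC_0,\xi_{\cC_0})$ is a function of $\Omega$.
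\end{claim}
\begin{IEEEproof}
Fix $\Omega$ and the remaining seeds, and let $p$ denote the law of $\xi^n$ and its marginals. For each $x$ let $\cC(x)$ maximize $p(x_{\cC})2^{-m|\cC^c|}$. Classify the sequences $\tilde x$ by the set on which they agree with $x$. Averaged over the hash seeds, the $p$-mass of the sequences having the same hashes as $x$ is at most
\[
\sum_{\cC}p(x_{\cC})2^{(1-m)|\cC^c|}\le4^n\,p(x_{\cC(x)})2^{-m|\cC(x)^c|}.
\]
With $\cC=\cC(\xi^n)$, Jensen's inequality gives
\[
H(E^n)\ge\E[-\log p(\xi_{\cC})]+m\E|\cC^c|-2n.
\]
Finally, $2^{-n}p(x_{\cC})$ is a probability distribution on pairs $(\cC,x_{\cC})$. So $H(\cC,\xi_{\cC})\le n+\E[-\log p(\xi_{\cC})]$. The enlargement increases neither term on the left of the claim.
\end{IEEEproof}

The set $\cC$ depends on the data and is not a seed. Describing it costs at most $n$ bits, which is small compared with $mn$.

\subsection{Converse for the first model}

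\begin{claim}\label{cl:closure}
Let $E_i=h(Q_i)$, with hash seeds independent of $(P^n,Q^n,\Xi,\cD)$. Here $\cD$ is a seed set and $P_{\cD}$ is a function of $\Xi$. Then
\[
H\big(\Xi,E_{\cD},(P+Q)_{\cD^c}\big)\le H(\Xi,E^n)+m\E|\cD^c|+\sum_iH(P_i|P_i',\Xi,E^n)+5\sqrt m\,n .
\]
\end{claim}
\begin{IEEEproof}
We alternate between decoding some of the $Q_i$ and revealing the corresponding $P_i$. Start from $\cC_0=\emptyset$, and put
\[
\Omega_k=(\Xi,\cC_1,\dots,\cC_k,P_{\cC_k},Q_{\cC_k}),\qquad c_k=\E|\cC_k|.
\]
Claim \ref{cl:hash}, applied to $Q^n$ and $\Omega_k$, gives $\cC_{k+1}\supseteq\cC_k$ with
\begin{equation}\label{eq:round}
H(\cC_{k+1},Q_{\cC_{k+1}}|\Omega_k)+m(n-c_{k+1})\le H(E^n|\Omega_k)+3n .
\end{equation}
None of these sets depends on the hash seeds, so the construction can be continued. The left side of \eqref{eq:round} is at least $H(\cC_{k+1},Q_{\cC_{k+1}},E^n|\Omega_k)$. Therefore
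\begin{equation}\label{eq:cheap}
H(\cC_{k+1},Q_{\cC_{k+1}}|\Omega_k,E^n)\le3n .
\end{equation}

Given $(\Xi,E^n)$, describe $\Omega_k$ in the following order. The sets $\cC_1,\dots,\cC_k$ cost at most $kn$ bits. The symbols $P'_i$, $i\in\cC_k\setminus\cD$, cost at most $m\E|\cC_k\setminus\cD|$. The rest of $P_{\cC_k}$ costs at most $\Delta=\sum_iH(P_i|P'_i,\Xi,E^n)$. Finally $Q_{\cC_1},\dots,Q_{\cC_k}$, taken in turn, cost at most $3n$ each by \eqref{eq:cheap}. Thus
\[
H(\Omega_k,E^n)\le H(\Xi,E^n)+m\E|\cC_k\setminus\cD|+\Delta+4kn .
\]
From \eqref{eq:round} we also have
\[
H(\Omega_k)+m(n-c_{k+1})\le H(\Omega_k,E^n)+3n .
\]
Counting $m$ bits for each index in $\cD\setminus\cC_k$ and $2m$ for each index in $\cD^c\setminus\cC_k$,
\[
H\big(\Xi,E_{\cD},(P+Q)_{\cD^c}\big)\le H(\Omega_k)+m(n-c_k)+m\E|\cD^c\setminus\cC_k| .
\]
Adding the last three inequalities gives the claim with error term $m(c_{k+1}-c_k)+(4k+3)n$. It remains to note that some $k<\sqrt m$ has $c_{k+1}-c_k\le n/\sqrt m$.
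\end{IEEEproof}

\begin{claim}\label{cl:one}
Model 1 has $\psi\le m/2+5\sqrt m$.
\end{claim}
\begin{IEEEproof}
Let $\cD$ be the set of tests, $E_i=h(Q_i)$ and $\Xi=P_{\cD}$. Since $\cD$ has density $1/2$, the left side in Claim \ref{cl:closure} equals $H(G^n)$. Also $H(\Xi,E^n)=H(J^n,F^n)$. By the chain rule, and since $i$ is in $\cD$ or outside it with equal probability,
\begin{equation}\label{eq:local}
H(F^n|J^n)\ge\tfrac12\sum_iH(P_i|P_i',P_{\cD\setminus i},E^n)=\sum_iH(P_i|P_i',\Xi,E^n).
\end{equation}
Hence $H(G^n)\le H(J^n,F^n)+H(F^n|J^n)+mn/2+5\sqrt m\,n$.
\end{IEEEproof}

\subsection{Converse for the second model}

The main idea is that a test withholds the hash of its own letter. The hashes that help to decode $Q_i$ thus belong to other letters.

\begin{claim}\label{cl:two}
Model 2 has $\psi\le11\sqrt m$.
\end{claim}
\begin{IEEEproof}
Put $k=\sqrt m$ and $E_i=h(P_i)$. Assign each index independently and uniformly to one of $3k$ cells. Let $\cD$ be the union of the first $k$ cells, and $\cN$ the union of the others. Arrange the cells of $\cN$ in $k$ pairs. For each pair, a fair coin puts one cell in $\cB$ and the other in $\cB'$. These choices are seeds, and
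\[
H(G^n)=H(Q_{\cD},Q_{\cB},P_{\cB'}),\qquad H(J^n)=H(E_{\cN}),\qquad H(J^n,F^n)=H(Q_{\cD},E_{\cN}).
\]
Fix a cell $\ell_0$ of $\cD$. Let $\Xi=(Q_{\cD},E_{\ell_0})$ and $v=H(Q_{\ell_0}|Q_{\cD\setminus\ell_0},E_{\cN})$. The cells are exchangeable, so
\begin{equation}\label{eq:v}
kv\le H(F^n|J^n),\qquad H(Q_\ell|\Xi,E_{\cN\setminus\ell})\le v\quad\text{for every cell $\ell$ of $\cN$}.
\end{equation}
The first inequality is the chain rule. The second follows by exchanging $\ell$ and $\ell_0$.

Apply Claim \ref{cl:hash} to $P_{\cN}$ and $\Xi$, and call the resulting set $\cC_0$. With $\Theta=(\Xi,\cC_0,P_{\cC_0})$ and $\cN_0=\cN\setminus\cC_0$, we obtain
\begin{equation}\label{eq:theta}
H(\Theta)+m\E|\cN_0|\le H(\Xi,E_{\cN})+3n .
\end{equation}
In particular
\begin{equation}\label{eq:fresh}
H(E_{\cN}|\Theta)\ge m\E|\cN_0|-3n .
\end{equation}
For each cell $\ell$ of $\cN$, apply Claim \ref{cl:hash} to $P_{\cN\setminus\ell}$ and $(\Theta,Q_\ell)$. Enlarge the resulting set by $\cC_0\setminus\ell$, and let $\cC_\ell\subseteq\cN_0\setminus\ell$ be its part outside $\cC_0$. Adding $H(Q_\ell|\Theta)$ to both sides of the claim and using \eqref{eq:v},
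\begin{align*}
H(Q_\ell,\cC_\ell,P_{\cC_\ell}|\Theta)+m\E|\cN_0\setminus(\ell\cup\cC_\ell)|
&\le H(Q_\ell,E_{\cN\setminus\ell}|\Theta)+3n\\
&\le m\E|\cN_0\setminus\ell|+v+3n .
\end{align*}
So the first entropy is at most $m\E|\cC_\ell|+v+3n$. On the other hand, \eqref{eq:fresh} implies $H(\cC_\ell,E_{\cC_\ell}|\Theta)\ge m\E|\cC_\ell|-3n$. Subtracting,
\begin{equation}\label{eq:cell}
H(Q_\ell,P_{\cC_\ell}|\Theta,\cC_\ell,E_{\cC_\ell})\le v+6n .
\end{equation}
The coins have played no part in the choice of $\cC_0$ or of the sets $\cC_\ell$.

Let $\cC$ be the union of the $\cC_\ell$ over the $k$ cells of $\cB$. To describe $(Q_{\cD},Q_{\cB},P_{\cB'})$, give $\Theta$, then these $k$ sets, then $E_{\cC}$, then the $k$ pairs $(Q_\ell,P_{\cC_\ell})$, and last the remaining $P_i$ with $i\in\cB'$. By \eqref{eq:cell},
\begin{equation}\label{eq:count}
H(G^n)\le H(\Theta)+kn+m\E|\cC|+k(v+6n)+2m\E|\cB'\cap(\cN_0\setminus\cC)| .
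\end{equation}
Suppose that an index $i$ of cell $\ell$ lies in $\cB'\cap(\cN_0\setminus\cC)$, and flip the coin of its pair. The only new set in the union $\cC$ is $\cC_\ell$, which avoids $\ell$. So $i$ now lies in $\cB\cap(\cN_0\setminus\cC)$. It follows that
\[
2\E|\cB'\cap(\cN_0\setminus\cC)|\le\E|\cN_0\setminus\cC|=\E|\cN_0|-\E|\cC| .
\]
Insert this in \eqref{eq:count}, and use \eqref{eq:v}, \eqref{eq:theta} and $H(E_{\ell_0})\le mn/(3k)$:
\[
H(G^n)\le H(J^n,F^n)+H(F^n|J^n)+\Big(\frac{m}{3k}+7k+3\Big)n .
\]
The last term is at most $11\sqrt m\,n$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:sum}}

Let $T_1,T_2$ be the symmetric channels of Models 1 and 2 with $N=9m$. Then $\eta=2^{-m}$, and each input consists of $2(4m+2N)=44m$ bits. We have
\[
(g_1,j_1)=\big(\tfrac52m,\tfrac32m\big),\qquad (g_2,j_2)=\big(2m,\tfrac23m\big).
\]
Claims \ref{cl:reduce}(a), \ref{cl:one} and \ref{cl:two} give
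\[
\sC(T_1)\le\big(36+4+\tfrac12\big)m+O(\sqrt m),\qquad
\sC(T_2)\le\big(36+\tfrac83\big)m+O(\sqrt m).
\]
The leading terms are achievable by Claim \ref{cl:reduce}(b). In Model 1 take $L=\{P=0\}$, for which $\Psi=\frac32m+m-2m=\frac12m$. In Model 2 take $L=\{0\}$. For the product take $L=\{A_1=A_2\}$. By \eqref{eq:joint},
\[
\sC(T_1\times T_2)\ge\big(72+4+\tfrac83+\tfrac23\big)m=\tfrac{476}{6}m .
\]
This proves Theorem \ref{th:sum}.

\section{The UVW outer bound on a product}
\label{se:uv}

To meet the outer bound exactly, receiver $Z$ must be able to remove all the interference on the product. We therefore modify the models so that the hashes are never withheld. Let $A=(P,Q,K)$, where $K$ consists of $r=6\sqrt m$ bits, and let a test have probability $1/m$.

\medskip
\noindent{\em Model 3.} $G=(P+Q,K)$. In a test, $J=(h(Q),P')$ and $F=(P,K)$. Otherwise $J=h(Q)$ and $F=K$.

\medskip
\noindent{\em Model 4.} $G$ is $P$ or $Q$, each with probability $1/2$. In a test, $J$ is $(h(P),K,Q')$ or $(h(P),K,Q'')$ with equal probability, and $F=Q$. Otherwise $J=(h(P),K)$ and $F=0$.

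\medskip
Here $g_3=2m+r$ and $g_4=2m$.

\subsection{Neither model suffices alone}

\begin{claim}\label{cl:rows}
Suppose that a law of $(P,Q)$ satisfies $H(Q|Q',h(P))=H(Q|Q'',h(P))=0$. Then $H(P')+3H(Q)\le6m$.
\end{claim}
\begin{IEEEproof}
Two points of the support with equal $Q'$ and different $Q''$ must have different values of $h(P)$ for every $\sigma\in\F$. Hence they have equal $P'$. So, given any value of $Q'$, either $Q''$ or $P'$ is constant. This shows that $H(Q''|Q')+H(P'|Q')\le m$. In the same way $H(Q'|Q'')+H(P'|Q'')\le m$. Therefore
\[
H(P')\le H(P'|Q')+H(P'|Q'')+I(Q';Q'')\le2m-H(Q)+2I(Q';Q''),
\]
and $I(Q';Q'')\le2m-H(Q)$ completes the proof.
\end{IEEEproof}

\begin{claim}\label{cl:defect}
For every sufficiently large perfect square $m$ there is $\epsilon>0$ such that, in Model 3 and in Model 4, no $n$ and no law of $A^n$ satisfy both
\[
H(G^n)\ge(g-\epsilon)n\qquad\text{and}\qquad H(F^n|J^n)\le\epsilon n .
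\]
\end{claim}
\begin{IEEEproof}
Suppose that both inequalities hold with $\epsilon\le1/m$, and let $\cD$ be the set of tests.

{\em Model 3.} Apply Claim \ref{cl:closure} with $\Xi=F^n$ and with the empty set as its seed set. As in \eqref{eq:local},
\[
H(F^n|J^n)\ge\frac1m\sum_iH(P_i|P'_i,P_{\cD\setminus i},K^n,E^n)\ge\frac1m\sum_iH(P_i|P_i',\Xi,E^n).
\]
Also $H(\Xi,E^n)=H(J^n,F^n)\le(m+1+\epsilon)n$. Hence $H(G^n)\le(2m+5\sqrt m+3)n$. For large $m$ this is less than $(g_3-\epsilon)n$, a contradiction.

{\em Model 4.} Put $E_i=h(P_i)$. The chain rule gives
\begin{equation}\label{eq:tests}
\sum_i\Big[H(Q_i|Q'_i,E^n,K^n,Q_{\cD\setminus i})+H(Q_i|Q''_i,E^n,K^n,Q_{\cD\setminus i})\Big]\le2m\epsilon n .
\end{equation}
We will show that $P_i$ and $Q_i$ both keep nearly full entropy given the hashes of the other letters, contrary to Claim \ref{cl:rows}.

Let $\cB$ have density $1/2$, so that $H(G^n)=H(Q_{\cB},P_{\cB^c})$. By \eqref{eq:tests}, $H(Q_{\cB}|E^n,K^n,Q_{\cD})\le mn/2+n$. Since $H(K^n,Q_{\cD})\le(r+2)n$, we get
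\[
H(Q_{\cB},E^n)\le\tfrac32mn+O(\sqrt m)n .
\]
Claim \ref{cl:hash}, applied to $P^n$ and $Q_{\cB}$, now gives a set $\cC$ with
\[
H(Q_{\cB},P_{\cB^c})+H(Q_{\cB},P_{\cB})\le2H(Q_{\cB},\cC,P_{\cC})+2m\E|\cC^c|\le3mn+O(\sqrt m)n .
\]
The first term is at least $(2m-\epsilon)n$, so
\begin{equation}\label{eq:half}
H(P_{\cB},Q_{\cB})\le mn+O(\sqrt m)n .
\end{equation}
The sets $\cB$ and $\cB^c$ have the same law, so the bound on $H(G^n)$ also forces $H(P_{\cB}),H(Q_{\cB})\ge(m-\epsilon)n$. Thus $H(P_{\cB}|Q_{\cB})$ and $H(Q_{\cB}|P_{\cB})$ are $O(\sqrt m)n$, and likewise for $\cB^c$. Using the bound on $H(G^n)$ once more,
\begin{equation}\label{eq:full}
H(P^n),\ H(Q^n)\ \ge\ 2mn-O(\sqrt m)n .
\end{equation}

For $\cT$ of density $t$ let $f(t)=H(P_{\cT},Q_{\cT})/n$. Its derivative
\[
f'(t)=\frac1n\sum_iH(P_i,Q_i|P_{\cT\setminus i},Q_{\cT\setminus i})
\]
is nonincreasing, so $f$ is concave. By \eqref{eq:half}, \eqref{eq:full} and concavity, $f(t)\le2mt+O(\sqrt m)$ for $t\le1/2$. Take $t=m^{-1/4}$, with $\cT$ chosen to contain $\cD$. Then $f'(t)\le f(t)/t\le2m+O(m^{3/4})$, whereas
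\[
\frac1n\sum_iH(Q_i|P_{\cT\setminus i},Q_{\cT\setminus i})\ge\frac1nH(Q^n|P_{\cT},Q_{\cT})\ge2m-O(m^{3/4}).
\]
Let $\Omega_i=\big((E_l)_{l\ne i},K^n,P_{\cT\setminus i},Q_{\cT\setminus i}\big)$. Subtracting the last two estimates gives
\begin{equation}\label{eq:pq}
\frac1n\sum_iH(P_i|Q_i,\Omega_i)=O(m^{3/4}).
\end{equation}
By \eqref{eq:full},
\[
\frac1n\sum_iH(P_i|E_i,\Omega_i)\ge\frac1nH(P^n|E^n,K^n,P_{\cT},Q_{\cT})\ge m-O(m^{3/4}).
\]
Two hashes with distinct seeds determine $P_i$, so $H(P_i|E_i,\Omega_i)\le H(E_i|\Omega_i)+1$. Consequently $H(P_i|\Omega_i)\ge2H(P_i|E_i,\Omega_i)-1$, whose average over $i$ is at least $2m-O(m^{3/4})$. Together with \eqref{eq:pq} this yields
\begin{equation}\label{eq:seven}
\frac1n\sum_i\big[H(P'_i|\Omega_i)+3H(Q_i|\Omega_i)\big]\ge7m-O(m^{3/4}).
\end{equation}

By Claim \ref{cl:rows} and compactness, there is $c(m)<\infty$ such that every law of $(P,Q)$ satisfies
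\[
H(P')+3H(Q)\le6m+1+c(m)\big[H(Q|Q',h(P))+H(Q|Q'',h(P))\big].
\]
Apply this to the law of $(P_i,Q_i)$ given $\Omega_i$ and all seeds except that of $E_i$. By \eqref{eq:tests}, the left side of \eqref{eq:seven} is at most $6m+1+2m\epsilon\,c(m)$. Choosing first $m$ large and then $\epsilon$ small gives a contradiction.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:uv}}

Fix $m$ and $\epsilon$ as in Claim \ref{cl:defect}, with $m\ge r+1$. Take $N$ so large that $\lambda(1-\eta)\ge1$. Let $T_3,T_4$ be the channels \eqref{eq:channel} of Models 3 and 4, and put $\beta_k=\lambda(g_k+N)+N$.

\medskip
\noindent{\em The value of the outer bound.} For any $U$, Claim \ref{cl:jam} gives $I(U;Y)\le g+N-(1-\eta)H(A|U)$, while $I(X;Z|U)\le H(A|U)+N$. Hence $\sK_\lambda(T_k)\le\beta_k$. The same computation with two links gives $\sK_\lambda(T_3\times T_4)\le\beta_3+\beta_4$.

Next let $X$ be uniform and $U=(A,B)$. Then $I(U;Y)=I(X;Y)=g+N$ and $I(X;Z|U)=N$. Take $V=(B',Q)$ for $T_3$ and $V=(B',P,K)$ for $T_4$. In both cases
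\[
I(V;Z)-I(V;Y)\ge N+I(V;J)-H(F|J,V)-I(V;G).
\]
The right side is $N+m-(r+1)$ for $T_3$ and $N+(m+r)-1-m$ for $T_4$. Both are at least $N$. So the pair $(g_k+N,N)$ satisfies Bound \ref{bd:uv}, and $\sO_\lambda(T_k)=\sK_\lambda(T_k)=\beta_k$.

\medskip
\noindent{\em Tightness on the product.} Send the same uniform $A$ over both channels, with independent uniform link inputs. Let $U$ consist of $A$ and the two inputs $B$, and let $V$ consist of the two inputs $B'$. The pair $(G_3,G_4)$ determines $A$, so
\[
I(U;Y)=4m+r+2N=g_3+g_4+2N.
\]
Receiver $Z$ always sees $K$, $h(P)$ and $h(Q)$. In a test of Model 3 it recovers $P$ from $P'$ and $h(P)$. In a test of Model 4 it recovers $Q$ from $h(Q)$ and either coordinate of $Q$, because the seed of $h(Q)$ is nonzero. It can therefore subtract both interference terms, and $I(V;Z)=2N$. Since $U$ and $V$ are independent, two independent point-to-point codes achieve these rates. Thus $\sC_\lambda(T_3\times T_4)\ge\beta_3+\beta_4$, which gives all the equalities for the product.

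\medskip
\noindent{\em Looseness on each component.} For a code on $T_k$, Fano's inequality and Claim \ref{cl:jam} give
\begin{align*}
nR_1&\le H(G^n)+nN-(1-\eta)H(A^n|M_1)+o(n),\\
nR_2&\le nN+I(M_2;J^n)-(1-\eta)H(F^n|J^n,M_2)+o(n).
\end{align*}
The messages are independent, so
\[
H(A^n|M_1)\ge I(M_2;A^n)\ge I(M_2;J^n)+I(M_2;F^n|J^n).
\]
Using $\lambda(1-\eta)\ge1$, we obtain
\[
n(\lambda R_1+R_2)\le n\beta_k-\lambda\big(ng_k-H(G^n)\big)-(1-\eta)H(F^n|J^n)+o(n).
\]
By Claim \ref{cl:defect}, $\sC_\lambda(T_k)\le\beta_k-(1-\eta)\epsilon<\beta_k$. This proves Theorem \ref{th:uv}.

\section{Conclusion}

Parallel broadcast channels cannot in general be coded separately, even with a shared common layer and unlimited blocklength on each component. In this respect they resemble quantum channels, for which superactivation was found by Smith and Yard \cite{sy}. The converses given here detect the effect because they use the fact that the other letters of a code pass through the same channel.

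Our examples have large alphabets, and the relative gain proved in Theorem \ref{th:sum} tends to $1/475$. Theorem \ref{th:uv} concerns one supporting line with $\lambda>1$, and not the whole region. We do not know the largest possible gain, or whether the gain can occur with binary inputs.

\end{document}
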